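# The Minimax Error of Nonparametric Off-Policy Policy Gradients under Lipschitz Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric off-policy policy gradient (NOPG) differentiates a kernel estimate of the return. Its analysis bounds the bias of the value function, which leaves the accuracy of the gradient open. We determine how accurate a gradient estimate can be. We consider a stochastic policy, $n$ independent transitions, unit cubes of states and actions with dimensions $d_s+d_a=d$, bounded densities, a Lipschitz reward and value function, and an unknown log-Lipschitz sampling density. Under these assumptions alone, no estimator can guarantee even the sign of the gradient. When the state visitation is also Lipschitz, NOPG has worst-case bias at least of order $n^{-1/d}$ for all kernels chosen independently of the data. The minimax error is then $n^{-2/(d+2)}$, up to logarithms, if $d_s\le d_a+2$, and otherwise it is

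$$n^{-1/d_s}\exp\Big(-\frac{1+o(1)}{d_s}\sqrt{\tfrac12(d_s-d_a-2)\log n\,\log\log n}\Big).$$

A near-linear-time estimator attains the polynomial part of both rates. All lower bounds hold even when the exact critic is given.

## 1 Introduction

Batch reinforcement learning improves a policy using data collected by someone else, often a human whose action probabilities are unavailable. Importance sampling needs those probabilities, and semi-gradient methods ignore the shift in the state distribution. Tosatto, Carvalho and Peters [1] avoid both difficulties with NOPG, which solves a kernel Bellman equation and differentiates the solution.

Their Theorem 3 bounds the bias of the value estimate with infinitely many samples, under Lipschitz conditions on the reward, the value and the logarithm of the sampling density. The algorithm, however, uses the gradient and has finitely many samples. One would like to know whether the guarantee extends to this setting, and how much a different estimator could gain.

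**Contribution.** We answer both questions for stochastic policies, independent transitions and bounded densities on unit cubes.

- The three Lipschitz conditions suffice to estimate the return, but give no uniform guarantee for its gradient (Theorem 1).
- With a Lipschitz state visitation added, no data-independent kernel brings the worst-case bias of NOPG below order $n^{-1/d}$ (Theorem 2).
- In that class, a corrected estimator reaches the exponent $\min\{1/d_s,\,2/(d+2)\}$, which exceeds $1/d$ whenever $d>2$ (Theorem 3).
- This exponent is optimal. When $d_s>d_a+2$, a further gain larger than every power of $\log n$ is possible, and we determine it up to a factor $1+o(1)$ in its logarithm (Theorem 4).

## 2 Problem Statement

Let $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$, with $d_s,d_a\ge1$ and $d=d_s+d_a$. We write $x=(s,a)$. The Markov decision process has discount $\gamma\in(0,1)$, initial density $\mu_0$, transition density $p(s'|x)$ and a random reward $R$ with mean $r(x)$. Put $H=1/(1-\gamma)$.

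The policy density $\pi_\theta(a|s)$ is differentiable in $\theta$ in the supremum norm. We estimate one partial derivative, so $\theta$ is scalar. We write $\pi$ and $\dot\pi$ for the policy and its derivative at $\theta=0$. Let $V$ and $Q$ be the value functions of $\pi$, and let $\mu$ be its discounted state visitation, with $\int\mu=H$.

The dataset consists of $n$ independent transitions $(x_i,r_i,s_i')$, with $x_i$ drawn from a density $\beta$. Fix $L\ge2$. Lipschitz constants refer to the $\ell^1$ distance.

**Definition 1.** The class $\mathfrak M_0$ contains the instances that satisfy (A1) and (A2). The class $\mathfrak M$ contains those that also satisfy (A3).

- **(A1)** $|R|\le1$, and $\mu_0$, $p$, $\pi$ and $|\dot\pi|$ are at most $L$.
- **(A2)** $r$, $V/H$ and $\log\beta$ are $L$-Lipschitz.
- **(A3)** $\mu/H$ is $L$-Lipschitz.

Condition (A2) follows [1, Theorem 3], and, as there, $p$ need not be smooth. Unlike [1], we work on cubes, bound the densities, and place the Lipschitz condition on the true value function instead of its estimate.

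**Gradient and Risk.** By the policy gradient theorem [2], the derivative of the return $\int\mu_0V$ is

$$G=\int\mu(s)\,\dot\pi(a|s)\,Q(s,a)\,ds\,da .$$

An estimator knows $\gamma$, $L$, $\mu_0$ and the policy, but not $p$, $r$ or $\beta$. The minimax error is

$$\mathcal R_n=\inf_{\hat G}\ \sup_{\mathfrak M}\ \mathbb E|\hat G-G| .$$

Positive constants $c,C$ and all asymptotic notation may depend on $d_s,d_a,\gamma,L$. We write $\ell=\log n$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ with Lebesgue measure. Every grid has a side that is a power of two.

## 3 Limits of Nonparametric Gradient Estimation

We first give two obstructions, then build an estimator, and finally show that its exponent is optimal. The proofs are in the appendix.

### 3.1 Two Obstructions

**Theorem 1.** *For every $n$, every $\alpha>0$ and every estimator, there is an instance in $\mathfrak M_0$ with $|G|=\gamma^2H/1152$ on which the estimator finds the sign of $G$ with probability at most $1/2+\alpha$. This holds even if $\beta$, $V$ and $Q$ are given.*

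The return, in contrast, can be estimated at a polynomial rate on $\mathfrak M_0$ (Theorem 3). A uniform gradient guarantee therefore needs a further assumption, such as (A3).

We now recall NOPG. Positive kernels $\psi$ and $\varphi$ define the responsibilities

$$\varepsilon_i(s,a)=\frac{\psi(s,s_i)\varphi(a,a_i)}{\sum_j\psi(s,s_j)\varphi(a,a_j)} .$$

Consider the process that, at $(s,a)$, selects sample $i$ with probability $\varepsilon_i(s,a)$, pays $r_i$, and draws the next state from a probability kernel $\phi(\cdot,s_i')$. Its Bellman equation is the nonparametric Bellman equation of [1]. Let $\hat G_{\rm NOPG}$ be the derivative of its return, with all integrals computed exactly.

**Theorem 2.** *Let $n\ge2$, and let $\psi,\varphi,\phi$ be chosen independently of the data, possibly depending on $n$. There is an instance in $\mathfrak M$ with*

$$|\mathbb E\hat G_{\rm NOPG}-G|\ge c\,n^{-1/d},$$

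*where $c$ does not depend on the kernels.*

The policy in this instance ignores the state, so the kernel $\phi$ may put mass outside $\mathcal S$. In particular, the theorem covers Gaussian kernels with arbitrary bandwidths.

### 3.2 Corrected Gradient Estimation

The bias in Theorem 2 comes from variations of $\beta$ at the scale of the sample spacing. We reduce it with a signed correction computed on a finer grid.

For $y\in\{\pi,\dot\pi,\pi R,\dot\pi R\}$, define the *link*

$$(T_yv)(s)=\int_{\mathcal A}\mathbb E[\,y\,v(s')\mid s,a]\,da ,$$

and put $P=T_\pi$. Then $V=T_{\pi R}1+\gamma PV$ and $\mu=\mu_0+\gamma P^*\mu$. Moreover,

$$G=\Phi(\mu,V),\qquad \Phi(u,v)=\langle u,\,T_{\dot\pi R}1+\gamma T_{\dot\pi}v\rangle .$$

Let $\Pi_0$ average over a grid of $\mathcal S$ with side $\delta_0$ and $k_0\asymp n/\ell^5$ cubes. With $t_0=\lceil\ell/\log(1/\gamma)\rceil$, set

$$u_0=\sum_{i<t_0}(\gamma\Pi_0P^*)^i\Pi_0\mu_0,\qquad v_0=\sum_{i<t_0}(\gamma\Pi_0P)^i\Pi_0T_{\pi R}1 .$$

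**Definition 2.** A *chain* is a number

$$\Gamma=\langle\mu_0,\ \Pi^{(1)}T_1\cdots\Pi^{(m)}T_m1\rangle,\qquad m\le\ell^2 .$$

Here each $T_j$ is a link, at most two links differ from $P$, and $\Pi^{(j)}$ averages over a grid with $k^{(j)}\ge k_0$ cubes. The *weight* of the chain is $W=\prod_jk^{(j)}/k_0$.

For large $n$, expanding $\Phi(u_0,v_0)$ gives $t_0+t_0^2$ chains of weight one, each multiplied by a power of $\gamma$.

To estimate a chain, we split the data into $\lfloor\ell^2\rfloor+2$ batches of size $N\asymp n/\ell^2$. The first batch gives a histogram $\hat\beta$ with side of order $n^{-1/(d+2)}$, clipped to $[e^{-Ld},e^{Ld}]$. The second gives an unclipped histogram $\tilde\beta$ with side $h$. Put

$$\omega^0=1/\hat\beta,\qquad \omega^1=(\hat\beta-\tilde\beta)/\hat\beta^2 .$$

Link $j$ is estimated from batch $j+2$ by the operator $\hat T_j[\omega]$ defined by

$$\langle u,\hat T_j[\omega]v\rangle=\frac1N\sum_i\omega(x_i)\,y_i\,(\Pi^{(j)}u)(s_i)\,v(s_i'),$$

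where $y_i$ is the value on sample $i$ of the function $y$ of that link. The chain estimate corrects one link at a time:

$$\hat\Gamma=\langle\mu_0,\hat T_1[\omega^0]\cdots\hat T_m[\omega^0]1\rangle+\sum_{j=1}^m\langle\mu_0,\hat T_1[\omega^0]\cdots\hat T_j[\omega^1]\cdots\hat T_m[\omega^0]1\rangle . \tag{1}$$

> **Algorithm 1: Corrected Off-Policy Gradient**
> 1. Split the data and compute $\hat\beta$ and $\tilde\beta$, with $h\asymp n^{-2/(d+2)}$.
> 2. Replace every chain in $\Phi(u_0,v_0)$ by its estimate (1).
> 3. Return the result, clipped to $[-LH^2,LH^2]$.

Each operator is a matrix of dimension $k_0$ with at most $N$ nonzero entries. Given the grid masses of $\mu_0$, the algorithm uses at most $n\ell^C$ arithmetic operations and policy evaluations.

### 3.3 A Minimax Analysis

**Theorem 3.** *For large $n$, Algorithm 1 satisfies*

$$\sup_{\mathfrak M}\mathbb E|\hat G-G|\le\ell^C\,n^{-\min\{1/d_s,\ 2/(d+2)\}} .$$

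*The return can be estimated at the same rate on $\mathfrak M_0$. If $\beta$ is given, $G$ can be estimated on $\mathfrak M$ with error at most $\ell^Cn^{-\min\{1/d_s,1/2\}}$.*

**Theorem 4.** *Let $\Delta=d_s-d_a-2$.*

*(a) If $\Delta\le0$, then for large $n$,*

$$c\,n^{-2/(d+2)}\le\mathcal R_n\le\ell^C\,n^{-2/(d+2)} .$$

*(b) If $\Delta>0$, then*

$$\mathcal R_n=n^{-1/d_s}e^{-(1+o(1))\Lambda_n},\qquad \Lambda_n=\frac1{d_s}\sqrt{\frac\Delta2\,\log n\,\log\log n}\,.$$

*Both lower bounds hold even if $V$ and $Q$ are given.*

The quantity $\Lambda_n$ depends on neither $\gamma$ nor $L$, although the $o(1)$ term may.

The intuition for (b) is as follows. A perturbation of the behavioral policy can reach the gradient through $t$ hidden patterns on successively finer grids. Detecting it requires a coincidence of samples on every grid. A bounded transition density can carry all $t$ patterns while attenuating each by about $t^{-1/2}$. Conversely, bounded densities allow a polynomial acceleration of value iteration with about the same contraction per step.

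#### 3.3.1 The Price of an Unknown Behavioral Policy

In all our lower-bound instances the sampled states are uniform, so the only unknown part of $\beta$ is the behavioral policy. When $d>2$ and $d_s<d_a+2$, Theorems 3 and 4 show that not knowing it costs a power of $n$. For example, take $(d_s,d_a)=(2,1)$. The exponent of NOPG is at most $1/3$, the minimax exponent is $2/5$, and $1/2$ is attainable once $\beta$ is given.

## 4 Related Work

### 4.1 Reinforcement Learning

**Kernel Methods:** NOPG builds on kernel-based dynamic programming [3], [4], and the bound in [1] concerns values at infinite sample size. Chen and Qi [9] find minimax rates for $Q$ and its derivatives in the state and action. The gradient in the policy parameter also depends on the visitation, and our lower bounds persist when $Q$ is known.

**Off-Policy Gradients:** The counterexamples of [5], [6] concern the semi-gradient update, whereas Theorem 1 concerns every estimator. Kallus and Uehara [7] obtain root-$n$ efficiency from finite-horizon trajectories, provided that $Q$, the density ratio and their policy derivatives are all estimated fast enough. Ni et al. [8] allow an unknown behavioral policy under Bellman completeness. We assume neither smooth policy derivatives of $Q$ and $\mu$ nor completeness.

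**Lower Bounds:** Foster et al. [10] and Jia et al. [11] hide random sets of states so that observed transitions cannot be joined. Theorem 1 adapts this idea. In Theorem 4(b) the hidden structure must also keep $\mu$ and $\log\beta$ Lipschitz.

### 4.2 Statistics and Numerical Analysis

Theorem 4(a) uses the random-bump method of Birgé and Massart [12] and Robins et al. [13]. Its exponent is the one in [13] for nuisance smoothness zero and one. Chain statistics appear in higher-order influence functions [14], and are combined with polynomial approximation in [15]. Theorem 2 is related to the bias of matching estimators [16]. For variance estimation, Aronow and Lopatto [17] compare mixtures on connected components of the sample and bracket the risk within a factor $e^{C\sqrt{\log n}}$.

Our sharp upper bound combines one-way multigrid [18] with the superlinear convergence of polynomial iterations for compact operators [19]. The lower bound uses complex Riesz products, as in [21]. To our knowledge, the transition at $d_s=d_a+2$, the matching second-order bounds and the bias bound for arbitrary kernels are new.

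## 5 Conclusion and Future Work

On $\mathfrak M$, and for $d>2$, NOPG with data-independent kernels can be improved by a power of $n$, up to the exponent $\min\{1/d_s,2/(d+2)\}$ and no further. When $d_s>d_a+2$, the remaining gain is $e^{(1+o(1))\Lambda_n}$.

These are worst-case results, and we report no experiments. We do not claim that the estimator attaining the second-order factor is computationally efficient. Deterministic policies, trajectory data, cross-validated bandwidths in Theorem 2 and the logarithms in Theorem 4(a) are left open.

## References

[1] S. Tosatto, J. Carvalho, J. Peters, "Batch reinforcement learning with a nonparametric off-policy policy gradient," arXiv:2010.14771, 2020.

[2] R. Sutton, D. McAllester, S. Singh, Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," *NeurIPS*, 2000.

[3] D. Ormoneit, Ś. Sen, "Kernel-based reinforcement learning," *Machine Learning* 49, 2002.

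[4] O. Kroemer, J. Peters, "A non-parametric approach to dynamic programming," *NeurIPS*, 2011.

[5] E. Imani, E. Graves, M. White, "An off-policy policy gradient theorem using emphatic weightings," *NeurIPS*, 2018.

[6] Y. Liu, A. Swaminathan, A. Agarwal, E. Brunskill, "Off-policy policy gradient with state distribution correction," arXiv:1904.08473, 2019.

[7] N. Kallus, M. Uehara, "Statistically efficient off-policy policy gradients," arXiv:2002.04014, 2020.

[8] C. Ni, R. Zhang, X. Ji, X. Zhang, M. Wang, "Optimal estimation of off-policy policy gradient via double fitted iteration," arXiv:2202.00076, 2022.

[9] X. Chen, Z. Qi, "On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation," arXiv:2201.06169, 2022.

[10] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu, "Offline reinforcement learning: fundamental barriers for value function approximation," arXiv:2111.10919, 2021.

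[11] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei, "Offline reinforcement learning: role of state aggregation and trajectory data," arXiv:2403.17091, 2024.

[12] L. Birgé, P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.* 23, 1995.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Statist.* 3, 2009.

[14] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040, 2008.

[15] W. Kong, G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[16] A. Abadie, G. Imbens, "Large sample properties of matching estimators for average treatment effects," *Econometrica* 74, 2006.

[17] P. M. Aronow, P. Lopatto, "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170, 2026.

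[18] C.-S. Chow, J. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Trans. Automat. Control* 36, 1991.

[19] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.

[20] N. Dunford, J. Schwartz, *Linear Operators, Part II*, Interscience, 1963.

[21] R. Salem, A. Zygmund, "On lacunary trigonometric series," *Proc. Natl. Acad. Sci.* 33, 1947.

# Appendix

## A Support to the Lower Bounds

### A.1 Common Construction

Let $g(s)=s^{(1)}-\frac12$ and $\chi(a)=a^{(1)}-\frac12$, where the superscript denotes the first coordinate. All instances have

$$\mu_0=1,\qquad \pi_\theta(a|s)=1+\theta\chi(a),\qquad R=g(s)\chi(a).$$

For every $p$, this gives $V=0$, $Q=g\chi$ and $G=\langle\mu,g\rangle/12$. The rewards and the critic therefore carry no information. Note also that $\|g\|^2=1/12$.

On a unit cube, let $e(y)$ equal $+1,-1,-1,+1$ on the four quarters of the first coordinate, and put

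$$w(y)=e(y)\operatorname{dist}(y^{(1)},\mathbb Z/4)\prod_{i\ge2}\operatorname{dist}(y^{(i)},\mathbb Z).$$

The function $e$ is orthogonal to every function that is affine in $y^{(1)}$. The function $w$ is $1$-Lipschitz, vanishes on the boundary and satisfies $|w|\le1/8$. It is affine in $y^{(1)}$ on each eighth of $[0,1]$, and is symmetrically distributed when $y^{(1)}$ is uniform. A *copy* of either function on a smaller cube rescales only its argument.

Tile $\mathcal S\times\mathcal A$ by cubes of side $h\le1/2$, called *design cubes*. On each, let $\xi$ be a copy of $w$ times an independent uniform sign, with $a^{(1)}$ in the role of $y^{(1)}$. Except in Theorem 1, we take

$$\beta=1+h\xi .$$

Then $\log\beta$ is $2$-Lipschitz, $\int\beta\,da=1$, and each design cube has probability $h^d$. By symmetry,

$$\int\frac\xi\beta\,da=-h\kappa(s),\qquad \kappa(s)=\int\frac{\xi^2}{1-h^2\xi^2}\,da\le\frac1{63}. \tag{2}$$

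Since $\mu\ge1$, the number $\bar\kappa=\langle\mu,\kappa\rangle$ lies in $[c,H/63]$.

Each construction has a parameter $\zeta=\pm1$. Averaging over the signs gives two laws $\mathbb P_\pm$ for the data. We use two standard facts.

First, if $G\ge D$ under one prior and $G\le-D$ under the other, every estimator has worst-case error at least $D(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))/2$.

Second, suppose that a statistic $Z$ has the same law under $\mathbb P_\pm$, and that given $Z$ the data split into independent blocks. For any event $E$ determined by $Z$,

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathbb P(E^c)+\Big(\mathbb E\,1_E\sum_{\rm blocks}d_H^2\Big)^{1/2}. \tag{3}$$

Here $d_H^2=\int(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-})^2$, where $\mathcal L_\pm$ are the conditional densities of a block.

### A.2 Constructions on One Grid

**Proof of Theorem 1.** Take $\beta=1$. Let $e_1$ consist of independently signed copies of $e$ on a grid of $\mathcal S$ with side $h$, and set

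$$p(s'|x)=1+\tfrac14e_1(s')+\tfrac\zeta2e_1(s)g(s').$$

This instance is in $\mathfrak M_0$. The equation $\mu=1+\gamma P^*\mu$ gives

$$\mu=H+\tfrac14\gamma He_1+\tfrac18\zeta\gamma^2Hg ,$$

so $G=\zeta\gamma^2H/1152$.

If the $2n$ points $s_i,s_i'$ lie in distinct cubes, the likelihood averages to $1$ for both values of $\zeta$. Hence $\mathrm{TV}\le2n^2h^{d_s}$. The average probability of a correct sign is at most $(1+\mathrm{TV})/2$, and $h$ can be arbitrarily small. ∎

The next two proofs use $\beta=1+h\xi$ and

$$p(s'|x)=1+\zeta\,\xi(x)g(s')/\beta(x). \tag{4}$$

By (2), $\mu=H-\zeta\gamma h\bar\kappa g$. These instances belong to $\mathfrak M$, and $-\zeta G\ge ch$.

**Proof of the lower bound in Theorem 4(a).** Let $Z$ record the design cube of each sample. The samples in one cube form a block. If there are $m$ of them, their density relative to the uniform law is

$$\mathcal L_\zeta=\mathbb E_{\rm sign}\prod_i\big(1+h\xi(x_i)+\zeta\xi(x_i)g(s_i')\big).$$

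For $m\le1$ this equals $1$. Without the terms $h\xi$ it would not depend on $\zeta$, as reversing the sign shows. All factors lie in $[1/3,2]$, with or without these terms. Thus $|\mathcal L_+-\mathcal L_-|\le m2^mh$ and $\mathcal L_\pm\ge3^{-m}$, which gives $d_H^2\le C^mh^2$.

If $nh^d\le1$, the expected sum in (3) is at most

$$h^{2-d}\sum_{m\ge2}\frac{(Cnh^d)^m}{m!}\le Cn^2h^{d+2}.$$

Take $h\asymp n^{-2/(d+2)}$ with a small constant. Then $nh^d\le1$, because $d\ge2$, and $\mathrm{TV}\le1/2$. ∎

**Proof of Theorem 2.** Use (4) and condition on $X=(x_1,\dots,x_n)$, whose law does not depend on $\zeta$. The signs remain independent. Hence the blocks of next states belonging to different design cubes are independent.

*Step 1: the law of one block.* Let a design cube $U$ contain $m_U$ samples. If $m_U=1$, the next state is uniform for both values of $\zeta$.

In general, write $\xi(x_i)=\sigma w_i$ on $U$, where $\sigma$ is the sign of $U$. The posterior log-odds of $\sigma$ are at most $m_Uh$ in absolute value. The laws of $\sigma$ and $-\sigma$ are therefore within $m_Uh$ in total variation. Under $(\zeta,\sigma)$ and $(-\zeta,-\sigma)$, the densities of $s_i'$ are $1+\zeta\sigma w_ig/(1\pm h\sigma w_i)$, and these differ by at most $h$. So the two laws of the block are within $Chm_U1\{m_U\ge2\}$ in total variation.

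*Step 2: the influence of one block.* Let $\nu$ be the equal mixture of the uniform law on $\mathcal S$ and $\int_{\mathcal S}\phi(\cdot,s')\,ds'$. Define

$$\nu_i=\int\varepsilon_i(s,a)\,\nu(ds)\,da,\qquad \nu_U=\sum_{x_i\in U}\nu_i .$$

Let $I_t$ and $\tilde a_t$ be the index and the action selected at time $t$ by the NOPG process with $\theta=0$. The score formula gives

$$\hat G_{\rm NOPG}=\mathbb E_{\rm path}\sum_{t\ge0}\gamma^tr_{I_t}\sum_{j\le t}\chi(\tilde a_j).$$

Draw each block outside $U$ from either of its two laws, and condition on the signs of those blocks. Their next states are then independent, with densities at most $2$. Let $t_U$ be the first time at which the process selects a sample in $U$. We have $\mathbb P(t_U=0)\le2\nu_U$.

For $x_i\notin U$, let $z_i$ be the probability of selecting a sample in $U$ immediately after sample $i$. It is a function of $s_i'$ with mean at most $4\nu_U$. The event that $i$ is first selected at time $j<t_U$ is independent of $s_i'$. Bounding $z_{I_t}$ by the sum of $z_i$ over all indices selected up to time $t$, we obtain

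$$\mathbb P(t_U=t+1)=\mathbb E\big[1\{t_U>t\}z_{I_t}\big]\le4(t+1)\nu_U .$$

The path through time $t_U$ does not depend on the next states of the samples in $U$. Changing those states therefore changes the conditional mean of $\hat G_{\rm NOPG}$ by at most

$$2\sum_t(t+1)\gamma^t\,\mathbb P(t_U<t)\le C\nu_U .$$

*Step 3: summation.* Replace the blocks one at a time. Since $m_U\le2(m_U-1)$ when $m_U\ge2$, Steps 1 and 2 give

$$|\mathbb E_+\hat G_{\rm NOPG}-\mathbb E_-\hat G_{\rm NOPG}|\le Ch\sum_j\mathbb E\sum_{i\ne j}\nu_i\,1\{x_i,x_j\text{ share a design cube}\}.$$

Deleting sample $j$ can only increase each $\nu_i$ with $i\ne j$. The new weights sum to one and do not involve $x_j$. Given the signs and the other samples, $x_j$ falls in any design cube with probability $h^d$. The right side is thus at most $Cnh^{d+1}$.

On the other hand, the prior means of $G$ differ by at least $ch$. Take $h\asymp n^{-1/d}$ with a small constant. Under one of the priors the average bias has magnitude at least a constant times $h$, and so does the bias of some instance. ∎

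### A.3 A Construction on Many Grids

Let $t\ge2$, and let $M\ge8$ be a power of two with $M^2\ge t$. For $1\le j\le t$, tile $\mathcal S$ by cubes of side $h_j=hM^{-(j-1)}$. A *level-$j$ cell* is the union of such a cube in $\{s^{(1)}<1/2\}$ and its translate by $1/2$ in the first coordinate.

Give every cell an independent uniform sign. On its first cube, let $e_j$ and $w_j$ be copies of $e$ and $w$ multiplied by this sign. On its second cube, use the opposite sign. With $\mathrm i$ the imaginary unit, define

$$K(s,s')=\frac14\operatorname{Im}\prod_{j=1}^{t-1}\Big(1+\frac{\mathrm i}M\,e_j(s)\,w_{j+1}(s')\Big),$$

$$p(s'|x)=1+\frac{\xi(x)w_1(s')}{\beta(x)}+K(s,s')+\frac\zeta2\,e_t(s)g(s'). \tag{5}$$

Every term in the expansion of $K$ has an odd number of factors $w_j(s')$. Hence $K(s,\cdot)$ changes sign under the translation, and integrates to zero on each level-1 cell. Also,

$$|K|\le\tfrac14\big(1+1/(64M^2)\big)^{t/2}<0.26 .$$

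Thus $p$ is a transition density with $|p-1|<0.53$.

**Proposition 1 (The Visitation).** *Every instance (5) belongs to $\mathfrak M$ and satisfies $-\zeta G\ge h(c/M)^t$.*

*Proof.* Let $c_w=\int|w|\le1/8$, the integral being over the unit cube of dimension $d_s$. For nonempty $I\subseteq\{1,\dots,t\}$, put $e_I=\prod_{i\in I}e_i$. We claim that

$$\langle e_I,1\rangle=\langle e_I,g\rangle=0,\qquad \langle e_I,w_j\rangle=c_w\,1\{I=\{j\}\}. \tag{6}$$

Let $i=\max I$. On each cube of side $h_i$, the other factors of $e_I$ are constant, while $1$, $g$ and all $w_j$ with $j<i$ are affine in $s^{(1)}$. Their products with $e_I$ therefore integrate to zero. If $j>i$, then $e_I$ is constant on cubes of side $h_j$, where $w_j$ has mean zero. If $j=i$, the integral is $c_w\int e_{I\setminus\{i\}}$, which vanishes unless $I=\{i\}$. This proves (6).

By (2) and (6), every $u$ in the span of $1,w_1,\dots,w_t,g$ satisfies

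$$P^*u=\langle u,1\rangle-h\langle u,\kappa\rangle w_1+\frac1{4M}\sum_{j<t}\langle u,e_j\rangle w_{j+1}+\frac\zeta2\langle u,e_t\rangle g .$$

This span is invariant and contains $\mu_0$, so it contains $\mu$. Solving $\mu=1+\gamma P^*\mu$ gives $\mu=H+\sum_jA_jw_j+Ag$, where

$$A_1=-\gamma h\bar\kappa,\qquad A_{j+1}=\frac{\gamma c_w}{4M}A_j,\qquad A=\frac{\zeta\gamma c_w}2A_t .$$

The Lipschitz constant of $\mu$ is at most $\sum_j|A_j|/h_j+|A|\le3\bar\kappa\le H$. Each copy of $w$ has mean zero and is even about the midpoint of its first coordinate, so $\langle w_j,g\rangle=0$. Hence $G=A/144$. ∎

**Proposition 2 (Indistinguishability).** *Let $h^{-d_s}\asymp n\ell$ and $t\le\sqrt\ell$. For the instances (5),*

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le o(1)+\Big(n^{\Delta/d_s+o(1)}M^{-d_st(t-1)/2}\Big)^{1/2}.$$

*Proof.* The density of $(x,s')$ is

$$f=(1+h\xi)\big(1+K+\tfrac\zeta2e_t(s)g(s')\big)+\xi(x)w_1(s').$$

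*Step 1: the coarse graph.* Let $Z$ be the graph on the $k=h^{-d_s}/2$ level-1 cells in which edge $i$ goes from the cell of $s_i$ to the cell of $s_i'$. Integrating $f$ over the actions and over any two such cells gives $k^{-2}$. The edges are therefore independent and uniform, whatever the signs and $\zeta$.

Ignore directions, and count loops and double edges as cycles. The probability of a cycle is at most $\sum_{m\ge1}(2n/k)^m=o(1)$. By Cayley's formula, the expected number of trees with $m$ edges is at most $ek(2en/k)^m$. This is $o(1)$ for $m=m_*=\lceil2\ell/\log\ell\rceil$. So, with probability $1-o(1)$, every component is a tree with at most $m_*$ edges. Call this event $E$.

Given $Z$, different components involve disjoint sets of signs and form independent blocks. Fix a tree component with $m$ edges. Its density is

$$\mathcal L_\zeta=\mathbb E_{\rm signs}\prod_if(x_i,s_i'),$$

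relative to the law $\lambda$ under which its $m$ actions and $2m$ endpoints $s_i,s_i'$ are independent and uniform, the endpoints within their cells.

Without the term $h\xi$, reversing all signs would exchange the two values of $\zeta$. Removing this term changes each factor by at most $h$, and the factors stay in $[1/3,2]$. As in Section A.2, it follows that

$$d_H^2\le C^mh^2\,\lambda(\mathcal L_+\ne\mathcal L_-). \tag{7}$$

*Step 2: when the densities differ.* First average over the sign of each design cube that contains exactly one sample. Since $f$ is affine in that sign, this removes $\xi$ from the factor of that sample.

Now form a second graph. Its level-0 nodes are the design cubes containing at least two samples. Its level-$j$ nodes are the level-$j$ cells. It also has one terminal node per sample, at level $t+1$. Sample $i$ contributes edges joining:

- the design cube of $x_i$, if it is a node, to the level-1 cell of $s_i'$;
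- the level-$j$ cell of $s_i$ to the level-$(j+1)$ cell of $s_i'$, for $1\le j<t$;
- the level-$t$ cell of $s_i$ to terminal $i$.

Suppose that no path joins level 0 to a terminal. Reverse the signs of all cells connected to a terminal. This preserves every remaining $\xi(x_i)$ and $\xi(x_i)w_1(s_i')$, and every product $e_j(s_i)w_{j+1}(s_i')$. It reverses every $e_t(s_i)$. Hence $\mathcal L_+=\mathcal L_-$.

Otherwise, take a simple path from level 0 to a terminal. Its first node shows that two actions share a cube of side $h$. The path also has an interior node at each level $j=1,\dots,t$. Distinct edges at such a node come from distinct endpoints in that cell, so the cell contains two endpoints.

These $t$ cells lie in distinct vertices of $Z$. Indeed, the component is a tree, so its vertices have heights that increase by one along each directed edge. Assign to each nonterminal node the height of the vertex containing its states. Level minus height is then constant along the path, so different levels have different heights.

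*Step 3: counting.* We have found one coincidence of actions and $t$ disjoint pairs of endpoints, with pair $j$ sharing a level-$j$ cell. Under $\lambda$, two endpoints in one vertex share a level-$j$ cell with probability $M^{-(j-1)d_s}$. Independence and a union bound give

$$\lambda(\mathcal L_+\ne\mathcal L_-)\le m^2h^{d_a}(2m)^{2t}M^{-d_st(t-1)/2}.$$

On $E$ we have $C^mm^2(2m)^{2t}\le n^{o(1)}$. There are at most $n$ blocks, and $nh^{2+d_a}=n^{\Delta/d_s+o(1)}$. Equations (3) and (7) finish the proof. ∎

**Proof of the lower bound in Theorem 4(b).** Fix $\alpha>0$. Take $h$ as in Proposition 2,

$$t=\Big\lceil\frac{1+\alpha}{d_s}\sqrt{8\Delta\ell/\log\ell}\,\Big\rceil,$$

and let $M$ be the least power of two with $M^2\ge t$. For large $n$ we have $M\ge8$ and $t\le\sqrt\ell$. Since $\log M=(\frac14+o(1))\log\ell$,

$$\frac{d_st(t-1)}2\log M=\big((1+\alpha)^2+o(1)\big)\frac{\Delta\ell}{d_s},\qquad t\log M=(1+\alpha+o(1))\Lambda_n .$$

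Proposition 2 gives $\mathrm{TV}\to0$. Since $t$ and $\log\ell$ are $o(\Lambda_n)$, Proposition 1 gives

$$\mathcal R_n\ge n^{-1/d_s}e^{-(1+\alpha+o(1))\Lambda_n}.$$

Finally, let $\alpha$ decrease to zero. ∎

## B Support to the Upper Bounds

Throughout this section $n$ is large. Conditions (A1) and (A2) imply $|G|\le LH^2$ and $e^{-Ld}\le\beta\le e^{Ld}$. The kernel of $P$ is at most $L$, and every link maps $L^1$ to $L^\infty$ with norm at most $L^2$.

### B.1 Estimation of a Chain

Let $\mathcal E$ be the event

$$\|\beta/\hat\beta-1\|_\infty\le\epsilon_n:=\ell^2n^{-1/(d+2)}.$$

The pilot histogram has bias $O(n^{-1/(d+2)})$. By Bernstein's inequality and a union bound, its random error is $O(\ell^{3/2}n^{-1/(d+2)})$ with probability at least $1-n^{-2}$. Hence $\mathbb P(\mathcal E^c)\le n^{-2}$.

**Proposition 3 (Error of a Chain).** *On $\mathcal E$, a chain of weight $W$ satisfies, uniformly over $\mathfrak M_0$,*

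$$\mathbb E\big[|\hat\Gamma-\Gamma|\,\big|\,\hat\beta\big]\le\ell^C\Big(n^{-2/(d+2)}+h+\sqrt{W(n^{-1}+n^{-2}h^{-d})}\Big).$$

*Proof.* All expectations are conditional on $\hat\beta$.

*Bias.* Let $\Gamma(z_1,\dots,z_m)$ be the chain with a factor $z_j(s,a)$ inserted in the action integral of link $j$. This expression is multilinear. Since $P$ is Markov and at most two links differ from it, its magnitude is at most $C\prod_j\|z_j\|_\infty$.

Put $z^0=\beta/\hat\beta$ and $z^1=\beta\,\mathbb E\omega^1$. By independence of the batches,

$$\mathbb E\hat\Gamma=\Gamma(z^0,\dots,z^0)+\sum_j\Gamma(z^0,\dots,z^1,\dots,z^0).$$

Since $\mathbb E\tilde\beta=\beta+O(h)$, we have $z^1=1-z^0+O(\epsilon_n^2+h)$. Expand $\Gamma=\Gamma(1,\dots,1)$ using $1=z^0+(1-z^0)$. As $m\epsilon_n\le1$, the terms with two or more factors $1-z^0$ total $O(m^2\epsilon_n^2)$. The bias is therefore $O(m^2\epsilon_n^2+mh)$.

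*Variance of one link.* Let $\eta=N^{-1}+N^{-2}h^{-d}$. Since $\beta p\le C$,

$$\operatorname{Var}\langle u,\hat T_j[\omega^0]v\rangle\le\frac CN\|u\|^2\|v\|^2 .$$

For $\omega^1$, the same bound holds with $C\eta$ in place of $C/N$. To see this, condition on $\tilde\beta$. The expected conditional variance obeys the bound because $\mathbb E\,\omega^1(x)^2\le C(1+h^{-d}/N)$. The conditional mean is a constant minus $\int\tilde\beta F$, where

$$F(x)=\beta(x)\hat\beta(x)^{-2}\,(\Pi^{(j)}u)(s)\,\mathbb E[y\,v(s')|x],\qquad \|F\|\le C\|u\|\|v\| .$$

This integral is a sample mean of the grid average of $F$, so its variance is at most $C\|F\|^2/N$.

*Variance of a product.* Fix one of the $m+1$ terms of (1). Its factors are independent, because at most one uses $\tilde\beta$. Write factor $j$ as $\bar T_j+E_j$, where $\bar T_j$ is its mean. We have shown that

$$\mathbb E\langle u,E_jv\rangle^2\le\eta_j\|u\|^2\|v\|^2,$$

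where $\eta_j=C/N$, except for at most one index with $\eta_j=C\eta$. Summing over an orthonormal basis of the range of $\Pi^{(j)}$ gives $\mathbb E\|E_jv\|^2\le k^{(j)}\eta_j\|v\|^2$.

Every product of consecutive means has $L^2$ operator norm at most $C$. Indeed, its rightmost factor maps $L^2$ boundedly to $L^\infty$. On $L^\infty$, at most three factors have norm exceeding $1+\epsilon_n$, and those have norm at most $C$.

Expand the product according to the set $I$ of positions holding $E_j$. The resulting terms are uncorrelated. By successive conditioning, the term of a nonempty $I$ has second moment at most

$$C^{|I|}\eta_{\min I}\prod_{j\in I,\,j>\min I}k^{(j)}\eta_j\ \le\ C\eta\prod_{j\in I,\,j>\min I}\frac{Ck^{(j)}}N .$$

The variance is thus at most $Cm\eta\prod_j(1+Ck^{(j)}/N)$. Since $k_0/N\asymp\ell^{-3}$, each factor is at most $(1+\ell^{-2})k^{(j)}/k_0$. Hence the variance is at most $Cm\eta W$. Adding the bias and the $m+1$ standard deviations proves the claim. ∎

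### B.2 Approximation on One Grid

Let $\Pi_b$ average over a grid of side $\delta_b$, and define

$$F_bv=\Pi_b(T_{\pi R}1+\gamma Pv),\qquad F_b^\dagger u=\Pi_b(\mu_0+\gamma P^*u).$$

These maps are $\gamma$-contractions in $L^\infty$ and $L^1$, respectively. Their fixed points satisfy

$$\bar v_b-V=\gamma\Pi_bP(\bar v_b-V)+(\Pi_bV-V),$$

$$\bar u_b-\mu=\gamma\Pi_bP^*(\bar u_b-\mu)+(\Pi_b\mu-\mu).$$

By (A2) and (A3), the errors are $O(\delta_b)$ in these respective norms. Substituting the $L^1$ bound back into the second identity, and using $\|P^*u\|_\infty\le L\|u\|_1$, gives

$$\|\bar v_b-V\|_\infty+\|\bar u_b-\mu\|_\infty\le C\delta_b . \tag{8}$$

The functions $v_0$ and $u_0$ are obtained by $t_0$ iterations of $F_0$ and $F_0^\dagger$ from zero. Since $\gamma^{t_0}\le1/n\le\delta_0$,

$$\|v_0-V\|_\infty+\|u_0-\mu\|_\infty\le C\delta_0 . \tag{9}$$

**Proof of Theorem 3 and of the upper bound in Theorem 4(a).** By (9), $|\Phi(u_0,v_0)-G|\le C\delta_0\le\ell^Cn^{-1/d_s}$. Apply Proposition 3 to its $O(\ell^2)$ chains, with $W=1$ and $h\asymp n^{-2/(d+2)}$. Since $d\ge2$, we have $n^{-1}+n^{-2}h^{-d}\le Cn^{-4/(d+2)}$. Clipping limits the contribution of $\mathcal E^c$ to $O(n^{-2})$. This proves the first bound, whose exponent is $2/(d+2)$ when $\Delta\le0$.

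For the return, estimate the chains of $\langle\mu_0,v_0\rangle$ in the same way. The bound on $v_0-V$ did not use (A3).

If $\beta$ is given, take $\omega^0=1/\beta$ and $\omega^1=0$. The chain estimates are then unbiased, and the variance argument holds with $\eta=1/N$. ∎

### B.3 Acceleration on Many Grids

We use Carleman's inequalities [20, Section XI.6]. Let $A$ have Hilbert–Schmidt norm at most $K_0$ and eigenvalues $\lambda_i$, counted with algebraic multiplicity. Then $\sum_i|\lambda_i|^2\le K_0^2$. The function $D(z)=\prod_i(1-z\lambda_i)e^{z\lambda_i}$ is entire, $D(z)(I-zA)^{-1}$ extends to an entire function, and

$$|D(z)|\le e^{K_0^2|z|^2/2},\qquad \|D(z)(I-zA)^{-1}\|\le e^{(1+K_0^2|z|^2)/2}.$$

**Proposition 4 (An Accelerating Polynomial).** *Let $A$ be a real operator with Hilbert–Schmidt norm at most $K_0=2\sqrt L$ and spectral radius at most $\gamma$. For every integer $\tau\ge\tau_0(\gamma,L)$, there is a real polynomial $q(z)=\sum_{j\le\tau}q_jz^j$ with*

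$$q(1)=1,\qquad \sum_j|q_j|\le C,\qquad \|q(A)\|\le(C/\tau)^{\tau/2}.$$

*Proof.* The Taylor coefficients $D_j$ of $D$ are real. The coefficient of $z^\tau$ in $D(z)(I-zA)^{-1}$ is $\sum_{j\le\tau}D_jA^{\tau-j}$. Cauchy's estimate, on circles of radius $\sqrt j/K_0$ and $\sqrt\tau/K_0$, gives for $j\ge1$

$$|D_j|\le(eK_0^2/j)^{j/2},\qquad \Big\|\sum_{j\le\tau}D_jA^{\tau-j}\Big\|\le\sqrt e\,(eK_0^2/\tau)^{\tau/2}.$$

For $|\lambda|\le\gamma$ we have $|\log(1-\lambda)+\lambda|\le H|\lambda|^2$, so $|D(1)|\ge e^{-HK_0^2}$. Consequently $|\sum_{j\le\tau}D_j|\ge c$ for all $\tau\ge\tau_0$. Take

$$q(z)=\sum_{j\le\tau}D_jz^{\tau-j}\Big/\sum_{j\le\tau}D_j .$$

∎

This polynomial depends on the unknown dynamics. The estimator below never has to find it: we use it only to compare two instances that fit the same data.

**Proof of the upper bound in Theorem 4(b).** Fix $\alpha\in(0,1)$ and let $\tau=\lfloor\sqrt\ell/\log\ell\rfloor$. Let $\rho<1$ be the bound $(C/\tau)^{\tau/2}$ of Proposition 4, rounded up to a power of two. Then $\log(1/\rho)=(\frac14+o(1))\tau\log\ell$. Put

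$$B=\Big\lfloor\frac{(1-\alpha)\Lambda_n}{\log(1/\rho)}\Big\rfloor\asymp\sqrt{\log\ell},\qquad \delta_b=\delta_0\rho^b\quad(1\le b\le B).$$

For $\mathbf j\in\{0,\dots,\tau\}^B$, define

$$v_{\mathbf j}=F_B^{j_B}\cdots F_1^{j_1}v_0,\qquad u_{\mathbf j}=(F_B^\dagger)^{j_B}\cdots(F_1^\dagger)^{j_1}u_0,$$

$$\Psi_{\mathbf j}=\Phi(u_{\mathbf j},v_0)+\Phi(u_0,v_{\mathbf j})-\Phi(u_0,v_0).$$

*Step 1: all $\Psi_{\mathbf j}$ can be estimated.* Each $\Psi_{\mathbf j}$ is a sum of at most $\ell^C$ chains with coefficients of magnitude at most one. Each of these chains has length $O(\ell)$ and contains $\Pi_b$ at most $\tau$ times for every $b\ge1$. Its weight therefore satisfies

$$\log W\le d_s\tau\log(1/\rho)\frac{B(B+1)}2=\big((1-\alpha)^2+o(1)\big)\frac{\Delta\ell}{d_s}.$$

Choose $h\asymp n^{-1/d_s-\alpha'}$, with $\alpha'>0$. Then

$$n^{-1}+n^{-2}h^{-d}\le Cn^{-(\Delta+2)/d_s+d\alpha'} .$$

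Since $\Delta>0$, we also have $2/(d+2)>1/d_s$. For $\alpha'$ sufficiently small, every term in Proposition 3 is at most $n^{-1/d_s-\alpha'+o(1)}$. There are $(\tau+1)^B=n^{o(1)}$ indices. The estimates $\hat\Psi_{\mathbf j}$ obtained from (1) thus satisfy

$$\mathbb E\Big[1_{\mathcal E}\max_{\mathbf j}|\hat\Psi_{\mathbf j}-\Psi_{\mathbf j}|\Big]\le n^{-1/d_s-\alpha'+o(1)}. \tag{10}$$

*Step 2: the $\Psi_{\mathbf j}$ nearly determine $G$.* Take two instances in $\mathfrak M$ with the same $\mu_0$ and policy, and mark the second with primes. For each $b$, apply Proposition 4 to the direct sum of

$$\gamma\Pi_bP,\qquad \gamma\Pi_bP^*,\qquad \gamma\Pi_bP',\qquad \gamma\Pi_b(P')^* .$$

Each summand has squared Hilbert–Schmidt norm at most $L$. Each has finite rank and is a $\gamma$-contraction in $L^\infty$ or in $L^1$, so its spectral radius is at most $\gamma$. We obtain one polynomial $q_b$ with norm at most $\rho$ on all four operators.

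Let $v^0=v_0$ and $v^b=\sum_jq_{b,j}F_b^jv^{b-1}$. Define $u^b$ in the same way from $u_0$ and $F_b^\dagger$. Since $q_b(1)=1$,

$$v^b-\bar v_b=q_b(\gamma\Pi_bP)(v^{b-1}-\bar v_b).$$

By (8), $\|v^b-V\|\le\rho\|v^{b-1}-V\|+C\delta_b$, and likewise for $u^b$. Together with (9), this yields

$$\|v^B-V\|+\|u^B-\mu\|\le C(B+1)\delta_B .$$

Put $c_{\mathbf j}=\prod_bq_{b,j_b}$. These coefficients sum to one, and their absolute values sum to at most $C^B$. Affine maps commute with affine combinations, so

$$\sum_{\mathbf j}c_{\mathbf j}\Psi_{\mathbf j}=\Phi(u^B,v_0)+\Phi(u_0,v^B)-\Phi(u_0,v_0).$$

Subtracting this from $G=\Phi(\mu,V)$ leaves

$$\Phi(\mu-u^B,v_0)+\gamma\langle u_0,T_{\dot\pi}(V-v^B)\rangle+\gamma\langle\mu-u_0,T_{\dot\pi}(V-v_0)\rangle ,$$

which is $O((B+1)\delta_B+\delta_0^2)$. The same coefficients work for the second instance. Therefore

$$|G-G'|\le C(B+1)\delta_B+C\delta_0^2+C^B\max_{\mathbf j}|\Psi_{\mathbf j}-\Psi_{\mathbf j}'| . \tag{11}$$

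*Step 3: the estimator.* For the given $\mu_0$ and policy, the vectors $(\Psi_{\mathbf j})$ of the instances in $\mathfrak M$ form a bounded subset of a finite-dimensional space. Fix finitely many instances whose vectors form a $1/n$-net in the maximum norm. Select the one closest to $(\hat\Psi_{\mathbf j})$ and return its gradient $G'$. It satisfies

$$\max_{\mathbf j}|\Psi_{\mathbf j}-\Psi'_{\mathbf j}|\le2\max_{\mathbf j}|\hat\Psi_{\mathbf j}-\Psi_{\mathbf j}|+1/n .$$

Take expectations in (11), using (10), $C^B=n^{o(1)}$ and $|G-G'|\le2LH^2$ on $\mathcal E^c$. Every term except the first is smaller than $n^{-1/d_s}$ by a power of $n$. The first is

$$C(B+1)\delta_0\rho^B=n^{-1/d_s}e^{-(1-\alpha+o(1))\Lambda_n}.$$

Letting $\alpha$ decrease to zero completes the proof. ∎
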